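# A Short Proof of the Error Estimate for Neural Network Operators with Two Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error estimate of Quan and Zhang for their network operators with two weights and exponent $3/4<p\le1$. The kernel is continuous with integral one, and both it and its Fourier transform are $O((1+|t|)^{-1-\delta})$. Their theorem is stated with the modulus of continuity $\omega(f,n^{-1/2})$, whereas their proof ends with $\omega(f,n^{-1/4})$. One argument gives the second form for every $\delta>0$ and the first for $\delta\ge1/2$. For each $0<\delta<1/2$, a counterexample shows that the first form cannot hold in general with a constant independent of $n$ and of the dilation parameter.

## 1. Introduction

BP networks and RBF networks are standard tools for approximating continuous functions. The neuron with two weights, due to Wang and Zhao [2], includes the neurons of both. In one variable, it applies an activation function to a translate of

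$$u(x)=\bigl(\operatorname{sign}(w(x-z))\bigr)^s\,|w(x-z)|^p, \tag{1}$$

where $w$ is the direction weight and $z$ is the core weight.

In [4–6], BP operators built from differences of a sigmoidal function are studied. In [3], such operators are constructed from an approximate partition of unity. In [7], operators with two weights are treated for the logistic function.

In [1], Quan and Zhang construct operators $G_{n,A}$ with two weights, for $3/4<p\le1$, from a kernel with decay exponent $\delta>0$ dilated by $A>0$. The definitions are recalled in Section 2. Their main estimate, [1, Theorem 3], is

$$\|f-G_{n,A}f\|\le 2C\|f\|\left[\frac{A^\delta}{\delta}\Bigl(n+\frac p2\Bigr)^{-\delta}+\frac1{A^{1+\delta}}+\Bigl(\frac45\Bigr)^{p\delta}\frac{A^\delta}{n^{\delta/2}}\right]+CA^\delta\omega(f,h) \tag{2}$$

for some constant $C$. Their proof, the only earlier one known to us, divides the error into four sums, divides the fourth again, and estimates three tails separately. However, the statement [1, (16)] has $h=n^{-1/2}$, while the conclusion of the proof [1, (27)] has $h=n^{-1/4}$.

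Our aim is to settle both forms by estimating a single series. Under the kernel conditions (5) below, Theorem 3 proves (2) with $h=n^{-1/4}$ for all $\delta>0$, and with $h=n^{-1/2}$ for $\delta\ge1/2$. The constant depends only on the kernel. Proposition 5 shows that the restriction $\delta\ge1/2$ is necessary, even if $C$ may also depend on $f$.

Throughout, $f$ is a real continuous function on $[-1,1]$, $\|f\|$ is its uniform norm, and

$$\omega(f,h)=\sup\{|f(x)-f(y)|:x,y\in[-1,1],\ |x-y|\le h\}.$$

With $L=1+1/\delta$, we use the elementary inequalities

$$\omega(f,\lambda h)\le(1+\lambda)\,\omega(f,h)\qquad(\lambda>0), \tag{3}$$

$$\sum_{j\ge R}j^{-1-\delta}\le LR^{-\delta}\qquad(R>0). \tag{4}$$

For (3), divide an interval into $\lceil\lambda\rceil$ equal parts. For (4), keep the first term and bound the others by an integral.

## 2. Construction of the Operators and Their Approximation Error

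Let $\sigma$ be a sigmoidal function, that is, a real function with finite limits at $\pm\infty$. Put

$$S(t)=\frac{\sigma(t+1)-\sigma(t-1)}2,\qquad S_A(t)=\frac1A S\Bigl(\frac tA\Bigr),\qquad \widehat S(\xi)=\int_{\mathbb R}S(t)e^{-2\pi i\xi t}\,dt.$$

We assume that, for some $M,\delta>0$ and all real $t$,

$$S\text{ is continuous},\qquad \int_{\mathbb R}S=1,\qquad |S(t)|,\ |\widehat S(t)|\le M(1+|t|)^{-1-\delta}. \tag{5}$$

These are the conditions of [1], where continuity is tacit in the pointwise use of Poisson summation. The symmetry of $\sigma$ assumed there is not needed.

**Lemma 1.** *If (5) holds and $A>0$, then $P(t)=\sum_{k\in\mathbb Z}S_A(t-k)$ satisfies $|P(t)-1|\le2MLA^{-1-\delta}$ for all real $t$.*

*Proof.* The series converges locally uniformly, so $P$ is continuous with period $1$. Termwise integration shows that its $j$th Fourier coefficient is $\widehat S(Aj)$. We have $\widehat S(0)=1$, and (4) and (5) give $\sum_{j\ne0}|\widehat S(Aj)|\le2MLA^{-1-\delta}$. The claim follows because a continuous periodic function with absolutely summable Fourier coefficients equals its Fourier series. $\square$

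Let $n\ge1$ be an integer, let $3/4<p\le1$, and let $s$ be an integer, so that (1) is real. The weights chosen in [1] are

$$w=\frac{2n+p-pm}{4p},\qquad z=1+\frac{5m}{4w},\qquad\text{where } m=n^{3/(4p)}.$$

**Lemma 2.** *With these weights, $n^{3/4}\le|u(x)|<7n/4+1$ for $x\in[-1,1]$.*

*Proof.* Since $m\le n$, we have $w>0$. Thus $v=w(z-x)=w(1-x)+5m/4$ lies between $5m/4$ and $n/p+1/2+3m/4$. Hence $|u(x)|=v^p\ge m^p=n^{3/4}$. The concave function $v^p$ lies below its tangent at $1$, so

$$v^p\le1+p(v-1)\le n+\tfrac34pm+1-\tfrac p2<\tfrac74n+1.\qquad\square$$

Extend $f$ to a function $f_e$ on $\mathbb R$ by setting $f_e(y)=f(\operatorname{sign}y)$ for $|y|>1$. Then $|f(x)-f_e(y)|\le\omega(f,|x-y|)$ for $x\in[-1,1]$ and all real $y$. The operators of [1] are

$$G_{n,A}f(x)=\sum_{k=-2n}^{2n}f_e\Bigl(\frac{kx}{u(x)}\Bigr)S_A(u(x)-k). \tag{6}$$

Here $kx/u(x)$ is the point called $g(n,x)$ in [1]; see [1, (14), (23), (24)].

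We can now prove the main result.

**Theorem 3.** *Assume (5) and $3/4<p\le1$. Put $K=20\cdot4^\delta ML$, and let $0\le d\le\min\{\delta,1/2\}$. For all $f\in C[-1,1]$, $n\ge1$ and $A>0$,*

$$\|f-G_{n,A}f\|\le K\left[\frac{\|f\|}{A^{1+\delta}}+\Bigl(\frac A{\sqrt n}\Bigr)^{\delta}\|f\|+A^d\,\omega\bigl(f,n^{-1/4-d/2}\bigr)\right]. \tag{7}$$

*Moreover, (2) holds with $C=(5/4)^\delta K$, for $h=n^{-1/4}$ whenever $\delta>0$, and for $h=n^{-1/2}$ whenever $\delta\ge1/2$.*

*Proof.* Fix $x\in[-1,1]$ and write $u=u(x)$. Put $e_k=f(x)-f_e(kx/u)$ for $|k|\le2n$, and $e_k=f(x)$ otherwise. Then

$$f(x)-G_{n,A}f(x)=f(x)\bigl(1-P(u)\bigr)+\sum_{k\in\mathbb Z}e_kS_A(u-k).$$

For $j\ge1$, let the $j$th block consist of the integers $k$ with $(j-1)A\le|u-k|<jA$. It has at most $2(A+1)$ elements, and on it $|S_A(u-k)|\le MA^{-1}j^{-1-\delta}$. Let $E_j$ be the largest $|e_k|$ on this block, or $0$ if the block is empty. By Lemma 1,

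$$|f(x)-G_{n,A}f(x)|\le\frac{2ML\|f\|}{A^{1+\delta}}+2M\Bigl(1+\frac1A\Bigr)\sum_{j\ge1}\frac{E_j}{j^{1+\delta}}. \tag{8}$$

Always $E_j\le2\|f\|$. If $A<1$, the right side of (8) is therefore at most $10MLA^{-1-\delta}\|f\|$, which gives both (7) and (2).

Let $A\ge1$, and put $R=\sqrt n/(4A)$ and $h=n^{-1/4-d/2}$. By (4),

$$\sum_{j>R}\frac{E_j}{j^{1+\delta}}\le2L\|f\|\Bigl(\frac{4A}{\sqrt n}\Bigr)^\delta. \tag{9}$$

On a block with $j\le R$ we have $|u-k|<\sqrt n/4\le n/4$. Lemma 2 then gives $|k|\le2n$ and

$$\Bigl|x-\frac{kx}u\Bigr|\le\frac{jA}{n^{3/4}}\le\frac jR\,n^{d/2}h.$$

So $E_j\le(1+n^{d/2}j/R)\,\omega(f,h)$ by (3). Since $\sum_{j\le R}j^{-\delta}\le\int_0^Rt^{-d}\,dt\le2R^{1-d}$, we obtain

$$\sum_{j\le R}\frac{E_j}{j^{1+\delta}}\le\bigl(L+2(4A)^d\bigr)\omega(f,h)\le5LA^d\omega(f,h). \tag{10}$$

Inserting (9) and (10) into (8) proves (7). To obtain (2), take $d=0$ or $d=1/2$, and use $A^d\le A^\delta$ and $K\le C(4/5)^{p\delta}$. $\square$

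The second result of [1] compares (2) with the error bound for the BP operators of [3]. As quoted in [1, (30)], with the same constant $C$, that bound is

$$B=C\left[\Bigl(1+\frac1\delta\Bigr)\Bigl(\frac A{\sqrt n}\Bigr)^\delta\|f\|+\frac{2\|f\|}{A^{1+\delta}}+A^\delta\omega\bigl(f,n^{-1/2}\bigr)\right].$$

The comparison follows by the subtraction used in [1].

**Theorem 4.** *Assume (5), $3/4<p\le1$ and $2(4/5)^{p\delta}<1+1/\delta$, and take $C$ from Theorem 3. There is $N=N(p,\delta)$ such that, for $n\ge N$, $A>0$ and $f\ne0$, the right side of (2) with $h=n^{-1/2}$ is less than $B$. If also $\delta\ge1/2$, then $\|f-G_{n,A}f\|<B$.*

*Proof.* The right side of (2) minus $B$ equals

$$C\|f\|\Bigl(\frac A{\sqrt n}\Bigr)^\delta\left[\frac2\delta\Bigl(\frac{\sqrt n}{n+p/2}\Bigr)^\delta+2\Bigl(\frac45\Bigr)^{p\delta}-1-\frac1\delta\right].$$

The bracket has a negative limit as $n\to\infty$. The last assertion follows from Theorem 3. $\square$

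Like the argument in [1], this compares upper bounds with a common constant. It does not compare the actual errors of the two networks.

The next result is not used above. It shows that the case left out of Theorem 3 is false.

**Proposition 5.** *Fix $3/4<p\le1$, an integer $s$, $0<\delta<1/2$, and $\gamma>1/4+\delta/2$, for instance $\gamma=1/2$. There are a smooth, odd, increasing sigmoidal function satisfying (5) and a function $f\in C[-1,1]$ such that no constant $C$ makes (2) hold with $h=n^{-\gamma}$ for all $n$ and $A$.*

*Proof.* Let $\sigma(t)=c\int_0^t(1+y^2)^{-(1+\delta)/2}\,dy$, with $c$ chosen so that $\sigma(+\infty)=1/2$. Then $\int S=1$, and $S(t)$ lies between two positive multiples of $(1+|t|)^{-1-\delta}$. Since $S,S',S''$ are integrable, $\widehat S(\xi)=O((1+|\xi|)^{-2})$. Thus (5) holds.

The condition on $\gamma$ allows us to choose $0<a<1/2$ with $a(1-\delta)>3/4-\gamma$. Put $n_0=1$ and, for $i\ge1$,

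$$n_i=2^{n_{i-1}},\qquad A_i=n_i^a,\qquad U_i=(5/4)^pn_i^{3/4},\qquad t_i=A_i/U_i.$$

The numbers $t_i$ decrease to $0$. Define

$$f(x)=\sum_{i\ge1}\frac1{n_{i-1}}\min\Bigl\{1,\frac{1-x}{t_i}\Bigr\}.$$

This function is continuous and nonnegative, and $f(1)=0$.

Take $n=n_i$ and $A=A_i$ with $i$ large, so that $|u(1)|=U_i$. The interval $[U_i-2A,\,U_i-A]$ lies in $[0,2n]$ and contains at least $A/2$ integers $l$. For each, the index $k=(-1)^sl$ satisfies $0\le k/u(1)\le1-t_i$. Hence

$$f_e\Bigl(\frac k{u(1)}\Bigr)\ge\frac1{n_{i-1}}=\frac1{\log_2n},\qquad S_A(u(1)-k)\ge\frac bA,$$

where $b=\min_{|t|\le2}S(t)>0$. All terms of (6) are nonnegative, so

$$\|f-G_{n,A}f\|\ge G_{n,A}f(1)\ge\frac b{2\log_2n}. \tag{11}$$

On the other hand, the sum of the first $i$ terms of $f$ has Lipschitz constant at most $2/t_i$, and the sum of the others takes values in $[0,2/n]$. Therefore

$$A^\delta\omega(f,n^{-\gamma})=O\bigl(n^{3/4-\gamma-a(1-\delta)}+n^{a\delta-1}\bigr).$$

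The remaining terms on the right of (2) are $O(n^{(a-1/2)\delta}+n^{-a(1+\delta)})$. All four exponents are negative, so (2) contradicts (11) as $i\to\infty$. $\square$

**Remark 6.** With $\gamma=1/2$, the same example shows that the last assertion of Theorem 4 fails for $\delta<1/2$. These failures concern uniformity in $A$, which is needed in [1] because $A$ tends to infinity with $n$. If $C$ may depend on $A$, then (2) holds for every $\delta>0$ and every $h$. Indeed, (7) with $d=0$ bounds the error by $K(A^{-1-\delta}+A^\delta+2)\|f\|$, which the term $2CA^{-1-\delta}\|f\|$ absorbs.

**Remark 7.** The example $\sigma(t)=\pi^{-1}\arctan t$ of [1] satisfies (5) with $\delta=1$, so both forms of (2) hold for it. For any kernel satisfying (5), the case $d=0$ of (7) has no factor $A^\delta$ before the modulus of continuity. Consequently, $G_{n,A}f\to f$ uniformly for every continuous $f$ whenever $A\to\infty$ and $A/\sqrt n\to0$. The further condition $A^\delta\omega(f,n^{-1/4})\to0$ imposed in [1] is unnecessary.

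**Remark 8.** The tools used here are classical. Lemma 1 is the Poisson summation argument of [1, 3], which also underlies the approximate approximations of Maz'ya and Schmidt; see [8]. The tangent-line bound in Lemma 2 is also used in [1]. Separating near and distant indices is standard for network operators [1, 4–6], and related estimates for sampling kernels with infinite first moment appear in [9]. Proposition 5 is a gliding-hump construction; see [10] for related counterexamples in network approximation.

The simplification lies in the arrangement of the proof. The indices omitted from (6) are treated as distant indices with coefficient zero, so the single bound (9) replaces the three tail estimates of [1]. Blocks of length $A$ then reduce all the kernel sums to the series in (8).

## 3. Conclusions

Under (5) and for $3/4<p\le1$, the estimate of Quan and Zhang follows from an approximate partition of unity, two bounds on $|u(x)|$, and one numerical series. With a constant independent of $n$ and $A$, it holds with $\omega(f,n^{-1/4})$ for every $\delta>0$. It holds with $\omega(f,n^{-1/2})$ for all admissible kernels exactly when $\delta\ge1/2$. For $0<\delta<1/2$, the largest exponent $\gamma$ for which $\omega(f,n^{-\gamma})$ can be used in general is $1/4+\delta/2$.
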